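# AKM with Firm-Specific Pay Schedules: Nearly Minimax Wage Decompositions with Many Small Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** AKM decompositions give each firm a single pay premium. We give each firm its own unknown schedule, $s$-Hölder in $d$ covariates, and ask how well worker variance, firm variance, and sorting can be estimated. The data are $n$ i.i.d. two-period worker histories at $J\le n$ firms of comparable size $m=n/J$. The population mobility network has a fixed spectral gap. It is otherwise unknown and need not vary smoothly with the covariates. Once $J$ exceeds a constant, the minimax root mean squared error of each component lies between constant multiples of two expressions of the form
$$n^{-1/2}+m^{-s/d}\exp(-c\sqrt{\Lambda}),\qquad \Lambda=\max\{0,\log(nm^{-2s/d})\},$$
which differ only in $c$. Root-$n$ estimation is therefore possible exactly when $J=O(n^{1-d/(2s)})$. With bounded firm size the components remain consistently estimable, but the best rate is $\exp\{-\Theta(\sqrt{\log n})\}$. We determine the constant in this exponent within a factor $\sqrt2$. The estimator makes one pass of gradient descent over a basis that can have more terms than there are workers. Polynomial rates return if the mobility law is known.

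*JEL codes:* J31, C14, C23, C55

## 1. Introduction

Can wage dispersion still be divided among workers, firms, and sorting when every firm rewards worker characteristics in its own way? The standard decomposition of Abowd, Kramarz, and Margolis (1999) summarizes a firm by one number. Card, Cardoso, and Kline (2016) find that this number differs between women and men. For a continuous characteristic, the corresponding object is a function, and each firm supplies only a handful of observations on it.

Del Prato, Korobka, and Zacchia (2026), hereafter DKZ, add an unknown smooth function to the AKM equation and let it vary across a fixed number of worker groups. They exclude a growing number of groups and leave firm-specific schedules to a separate design. The obstacle is substantial. Their estimator, like the leave-out estimator of Kline, Saggio, and Sølvsten (2020), needs fewer regressors than observations. With bounded firm size, this permits a bounded number of basis terms per firm, so the approximation error cannot vanish.

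This paper develops the minimax theory for that case. We observe $n$ i.i.d. workers for two periods at $J\le n$ firms of comparable size $m=n/J$. Each firm has an $s$-Hölder schedule in $d$ covariates. Mobility is exogenous and has a spectral gap in the population, but we place no smoothness on how workers sort across firms by their covariates. There are three findings.

First, all three variance components are uniformly consistently estimable, however small $m\ge1$ is. The estimator divides each firm into so many covariate cells that most are empty. It runs gradient descent twice on disjoint workers, using each worker once, and takes a covariance across the two runs. The fitted schedules can be very noisy, but the noise averages out across cells.

Second, no estimator does much better. For $J$ above a constant, the error is $n^{-1/2}$ plus the single-firm approximation error $m^{-s/d}$, reduced by a factor that is subpolynomial in $n$. We identify the order of that factor's logarithm. This gives a necessary and sufficient condition for root-$n$ estimation, and it rules out every polynomial rate when firm size is bounded.

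Third, the slow rate comes from not knowing who moves where. If the joint law of firms and covariates is known, polynomial rates are attainable even with bounded firm size.

Relative to DKZ, the number of unknown functions can be as large as the number of workers, and we prove lower bounds as well as upper bounds. Their results condition on the design, whereas ours use random sampling of workers. Relative to Bonhomme, Lamadon, and Manresa (2019), we allow interactions with observed characteristics without grouping firms into finitely many types.

Several ideas come from functional estimation. Bases larger than the sample appear in Robins et al. (2008), and independent fits in Newey and Robins (2018). Kong and Valiant (2018) replace an inverse Gram matrix by a polynomial that can be estimated without bias. Zhang and Simon (2022) run stochastic gradient descent on a growing basis. Our lower bound uses Chebyshev moment matching, as in Wu and Yang (2019). The closest lower bounds we know are those of Zeng et al. (2024), for treatment effects with many discrete categories, and Aronow and Lopatto (2026), for the error variance of one regression with a rough design density. Here there are many regressions, observed through differences along an unknown network.

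*Roadmap.* Section 2 states the model. Section 3 introduces the gradient step and its finite-sample properties. Section 4 gives the upper bound, and Section 5 gives the lower bound and its consequences. All proofs are in the appendix.

## 2. Setup

### 2.1. Model and parameters of interest

Workers $g=1,\dots,n$ are i.i.d., and we drop $g$ where possible. In period $t\in\{1,2\}$ a worker holds a *position*
$$x_t=(j_t,z_t)\in\mathcal X:=\{1,\dots,J\}\times[0,1]^d,$$
consisting of a firm and a covariate vector. The first $d_0$ coordinates of $z$, denoted $z^0$, do not change over time. Any $d_0\in\{0,\dots,d\}$ is allowed. We observe $(x_1,x_2,y_1,y_2)$, where
$$y_t=\alpha+\psi_{j_t}(z_t)+f(z_t)+e_t. \tag{1}$$
Here $\alpha$ is the worker effect, $f$ is the common control function, and $\psi_j$ is the premium schedule of firm $j$. Write $F(j,z):=\psi_j(z)+f(z)$ and $\psi(j,z):=\psi_j(z)$.

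Let $\nu$ be the uniform distribution on $\mathcal X$. Inner products and the norms $\|\cdot\|_p$ refer to $\nu$. Let $\mathcal N$ be the space of functions of $z^0$ alone, which are the constants if $d_0=0$. Such functions are absorbed by $\alpha$, so we normalize $F\perp\mathcal N$ and $\sum_j\psi_j=0$. Then $\psi=\mathsf CF$, where
$$(\mathsf CH)(j,z):=H(j,z)-J^{-1}\textstyle\sum_{j'}H(j',z).$$

The parameter $\theta$ is any one of
$$\sigma_\psi^2:=\operatorname{var}\psi(x_1),\qquad \sigma_{\alpha\psi}:=\operatorname{cov}(\alpha,\psi(x_1)),\qquad \sigma_\alpha^2:=\operatorname{var}\alpha .$$
Person-year weighting is obtained by putting each worker's two periods in random order. Write $\Delta y:=y_1-y_2$ and $\Delta H:=H(x_1)-H(x_2)$.

Fix constants $s,B>0$, $0<\gamma<\min\{1,\Gamma\}$, and $\kappa\ge\max\{2,\Gamma\}$. Let $r:=\lceil s\rceil-1$.

**Assumption 1** (Function class). *For each $j$, the partial derivatives of $F(j,\cdot)$ of order at most $r$ are bounded by $B$. Those of order $r$ are $(s-r)$-Hölder with constant $B$.*

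**Assumption 2** (Data-generating process). *$\mathbb E[e_t\mid\alpha,x_1,x_2]=0$, $\mathbb E[e_1e_2]=0$, and $\mathbb E[\alpha^4+e_1^4+e_2^4\mid x_1,x_2]\le B$.*

**Assumption 3** (Mobility). *Each of $x_1$ and $x_2$ has a density at most $\kappa$ with respect to $\nu$. For every $H\in L^2(\nu)$ orthogonal to $\mathcal N$,*
$$\gamma\|H\|_2^2\le\mathbb E(\Delta H)^2\le\Gamma\|H\|_2^2. \tag{2}$$

Schedules at different firms are unrelated apart from the normalization. Worker effects may depend arbitrarily on positions, and errors may be heteroskedastic.

Define the mobility Laplacian $\mathcal L$ by $\langle H,\mathcal LH'\rangle=\mathbb E[\Delta H\,\Delta H']$. Condition (2) places its spectrum on $\mathcal N^\perp$ in $[\gamma,\Gamma]$. The lower bound is a population version of the connectivity measure of Jochmans and Weidner (2019). It does not require the sampled network to be connected.

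The minimax risk is
$$\mathcal R:=\inf_{\hat\theta}\sup\{\mathbb E(\hat\theta-\theta)^2\}^{1/2},$$
where the supremum runs over all populations satisfying Assumptions 1–3. We assume $J\le n$ and $n\ge4$, and put
$$m:=\frac nJ,\qquad \Lambda:=\max\{0,\log(nm^{-2s/d})\},\qquad \chi:=\log\frac{\sqrt\Gamma+\sqrt\gamma}{\sqrt\Gamma-\sqrt\gamma}.$$
Unless stated otherwise, positive constants $c,C$ and tuning constants depend only on $(s,d,d_0,B,\kappa,\gamma,\Gamma)$.

### 2.2. Examples

**Example 1** (Generalized AKM). If every $\psi_j$ is constant, (1) is the wage equation of DKZ with one control function.

**Example 2** (Premia by worker type). Let $d_0=d$, so that $z$ is a permanent characteristic such as a test score or birth date. Then (1) is a continuous version of the gender-specific model of Card, Cardoso, and Kline (2016). Each type $z$ has its own mobility network, and (2) asks that each be well connected. It holds, for instance, if the density of $(j_1,j_2,z)$ relative to the uniform law lies in $[\gamma/2,\Gamma/2]$ whenever $j_1\ne j_2$.

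### 2.3. Why existing estimators do not directly apply

*Leave-out series estimation.* A basis with $k^d$ covariate cells per firm has at least about $Jk^d$ columns. Leverages below one then require $k^d=O(m)$. The worst-case approximation error is at least of order $m^{-s/d}$, and a correction for estimation noise does not remove it.

*Estimation by covariate group.* Narrow covariate bins reduce the approximation error. Once $k^d$ is much larger than $m$, however, most firms have no worker in a given bin, and the bin's regression cannot estimate their premia.

## 3. Finite-sample properties

For $k$ a power of two, divide $[0,1]^d$ into cubes of side $1/k$. A *cell* is a firm together with a cube, so there are $\xi_k:=Jk^d$ cells. Let $\mathcal V_k$ consist of the functions orthogonal to $\mathcal N$ that are, on each cell, polynomials of degree at most $r$ in each coordinate. These spaces are nested. Let $\Pi_k$ be the orthogonal projection on $\mathcal V_k$.

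For worker $g$, define $\phi_g\in\mathcal V_k$ by $\langle\phi_g,H\rangle=\Delta H_g$ for all $H\in\mathcal V_k$. Given a current fit $\hat F\in\mathcal V_k$, a *step* with resolution $k$, batch size $b$, and step size $0<\eta\le1/\gamma$ takes $b$ previously unused workers and sets
$$\hat F^+:=\hat F+\frac\eta b\sum_{g\in\text{batch}}(\Delta y_g-\Delta\hat F_g)\,\phi_g. \tag{3}$$
We track the mean of the fit, its largest variance in any one direction, and its total variance:
$$\bar F:=\mathbb E\hat F,\qquad v:=\sup_{\|H\|_2=1}\operatorname{var}\langle H,\hat F\rangle,\qquad w:=\mathbb E\|\hat F-\bar F\|_2^2.$$
A superscript $+$ denotes the value after the step. Assumptions 1–3 hold throughout this section.

**Lemma 1** (Mean). *The step (3) satisfies*
$$\bar F^+=\bar F+\eta\Pi_k\mathcal L(F-\bar F),\qquad 1+\|\bar F^+\|_\infty\le C(1+\|\bar F\|_\infty).$$
*There are constants $p>2$ and $\rho\in(0,1)$ such that, for $\eta=1/\Gamma$,*
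$$\|\bar F^+-F\|_p\le\rho\|\bar F-F\|_p+Ck^{-s}.$$

The batch size does not appear. The mean follows the population iteration even when almost all cells are empty.

**Lemma 2** (Noise). *Let $\varrho_\eta:=\max_{\lambda\in[\gamma,\Gamma]}|1-\eta\lambda|$. Then*
$$v^+\le\Big(\varrho_\eta^2+\frac{C\xi_k}b\Big)v+\frac Cb(1+\|\bar F\|_\infty^2),$$
$$w^+\le\Big(\varrho_\eta^2+\frac{C\xi_k}b\Big)w+\frac{C\xi_k}b(1+\|\bar F\|_2^2).$$

Both variances can grow when there are more cells than workers. The new noise entering $v$ lacks the factor $\xi_k$, which leaves room for a number of such steps.

To pass from fits to components, define $\Theta(H,H'):=\operatorname{cov}(U(H),U'(H'))$ as follows.

| $\theta$ | $U(H)$ | $U'(H')$ |
|---|---|---|
| $\sigma_\psi^2$ | $(\mathsf CH)(x_1)$ | $(\mathsf CH')(x_1)$ |
| $\sigma_{\alpha\psi}$ | $y_1-H(x_1)$ | $(\mathsf CH')(x_1)$ |
| $\sigma_\alpha^2$ | $y_1-H(x_1)$ | $y_2-H'(x_2)$ |

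Assumption 2 gives $\Theta(F,F)=\theta$. By the density bound and Cauchy–Schwarz,
$$\Theta(F+D,F+D')=\theta+\ell(D)+\ell'(D')+q(D,D'), \tag{4}$$
where $\ell,\ell'$ are linear and $q$ is bilinear, all with norm at most $C$ on $L^2(\nu)$.

Reserve $\lfloor n/4\rfloor$ disjoint pairs of workers $(g,h)$. Let $\hat\Theta(H,H')$ be the average over these pairs of
$$\tfrac12\{U_g(H)-U_h(H)\}\{U'_g(H')-U'_h(H')\}.$$

**Lemma 3** (Cross-run covariance). *Let $\hat F,\hat F'\in\mathcal V_k$ and the reserved workers be mutually independent, with $\|\bar F\|_2,\|\bar F'\|_2\le C_0$. Then $\mathbb E\hat\Theta(\hat F,\hat F')=\Theta(\bar F,\bar F')$, and*
$$\operatorname{var}\hat\Theta(\hat F,\hat F')\le C\Big(1+\frac{\xi_k}n\Big)(1+w')\Big(v+\frac{1+\|\bar F\|_\infty^2}n\Big)+Cv',$$
*where $C$ also depends on $C_0$.*

## 4. Consistency

A *run* starts from $\hat F=0$, uses $\eta=1/\Gamma$, and has two stages. The integers $A,S$ and the constant $c_0\le1/2$ are fixed in the proof of Theorem 1.

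1. For $k=1,2,4,\dots$, as long as $16ASk^d\le m$, take $S$ steps at resolution $k$ with batch size $A\xi_k$.
2. Let $L:=\lfloor c_0\sqrt\Lambda\rfloor$. If $L\ge1$, take $L$ steps with batch size $\lfloor n/(8L)\rfloor$, at the smallest resolution with $k^d\ge me^L$.

Each stage uses at most $n/8$ workers. Perform two runs on disjoint, unreserved workers, and set
$$\hat\theta:=\hat\Theta(\hat F,\hat F').$$
No worker is used twice, and no sample Gram matrix is inverted.

**Theorem 1.** *Under Assumptions 1–3, for every $J\le n$ and each of the three components,*
$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le C\Big\{n^{-1/2}+m^{-s/d}\exp(-c\sqrt\Lambda)\Big\}.$$

The bound tends to zero uniformly over $J\le n$. Indeed, either $m^{-s/d}\le n^{-1/4}$ or $\Lambda\ge\frac12\log n$.

A count explains the square root. Take $m$ bounded, and suppose a cell holds $e^{-a}$ workers on average. After $L$ steps the bias is about $e^{-sa/d}+\rho^L$. Those steps draw on chains of $L$ workers in which consecutive workers share a cell. The sample contains roughly $ne^{-aL}$ such chains, so $aL$ cannot much exceed $\log n$. The two bias terms then balance when $a$ and $L$ are both of order $\sqrt{\log n}$.

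## 5. Minimax rates

### 5.1. Any firm size

The same trade-off constrains every estimator.

**Theorem 2.** *For every $\chi'>\chi$ there are constants $c>0$ and $J_0$, depending also on $\chi'$, with the following property. For $J_0\le J\le n$ and each of the three components, the minimax risk under Assumptions 1–3 satisfies*
$$\mathcal R\ge c\Big\{n^{-1/2}+m^{-s/d}\exp\Big(-2\sqrt{s\chi'\Lambda/d}\Big)\Big\}.$$

The proof adds a small bump to the schedule in each cell and ties its sign to the cell's mobility rate. Reversing all signs changes the three components. The reversal cannot be detected in any cell with few workers.

**Corollary 1.** *Under Assumptions 1–3, let $n\to\infty$ with $J_0\le J\le n$. For each component:*

*(i) $\mathcal R=O(n^{-1/2})$ if and only if $J=O(n^{1-d/(2s)})$.*

*(ii) If $m=n^{\mu+o(1)}$ with $\mu\in[0,1]$, then $\mathcal R=n^{-\min\{1/2,\ \mu s/d\}+o(1)}$.*

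Thus a given amount of smoothness supports root-$n$ estimation only up to a definite number of firms. No finite $s$ suffices when $J$ is proportional to $n$.

### 5.2. Small firms

When $\mu=0$, the subpolynomial terms are the entire rate. Chebyshev step sizes and a gradual increase in resolution sharpen Theorem 1 in this case.

**Theorem 3.** *Under Assumptions 1–3, suppose $n\to\infty$ and $\log m=o(\log n)$. For each component,*
$$m^{-s/d}\exp\Big\{-(2+o(1))\sqrt{\tfrac{s\chi}d\log n}\Big\}\le\mathcal R\le m^{-s/d}\exp\Big\{-(\sqrt2-o(1))\sqrt{\tfrac{s\chi}d\log n}\Big\}.$$

Smoothness, dimension, and connectivity enter both exponents in the same way. For small $\gamma/\Gamma$ we have $\chi\approx2\sqrt{\gamma/\Gamma}$, so the exponent scales with the fourth root of the relative spectral gap. We do not know which constant in $[\sqrt2,2]$ is correct.

### 5.3. Known mobility

**Proposition 1.** *Suppose Assumptions 1–3 hold and the law of $(x_1,x_2)$ is known. Each component can then be estimated with root mean squared error at most*
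$$C\{n^{-1/2}+(nm^2)^{-s/(2s+2d)}\}.$$
*For $\sigma_\psi^2$, the error $C\{n^{-1/2}+(nm)^{-2s/(4s+d)}\}$ is also attainable.*

These rates are polynomial in $n$ even at $m=1$. Comparison with Theorem 3 shows that the loss of polynomial rates is the cost of an unknown mobility law.

**Remark 1.** Theorem 1 and the upper bound in Theorem 3 use equal firm weights only to ensure that each cell has $\nu$-measure at least $1/\xi_k$. They also hold if $\nu$ gives the firms known unequal weights, all at least $1/J$, and the normalizations use those weights. Then $m$ is a lower bound on firm size, up to a constant.

## 6. Conclusions

Under random sampling and a population spectral gap, the AKM components can be estimated consistently when every firm has its own nonparametric pay schedule. This remains true with a bounded number of workers per firm. Below the root-$n$ threshold, however, accuracy is governed mainly by firm size. Adding firms of a given size reduces the error only by a subpolynomial factor.

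The assumptions limit these conclusions. Covariates must have a density within each firm, which excludes firm-level inputs. Condition (2) can fail for deterministic trends such as age, although birth date is covered as a permanent characteristic. The lower bound uses mobility rates that vary rapidly with the covariates, so smoothness of mobility could improve the rates. That case, limiting distributions, and the exact constant in Theorem 3 remain open.

## References

Abowd, J. M., F. Kramarz, and D. N. Margolis (1999). "High Wage Workers and High Wage Firms." *Econometrica* 67, 251–333.

Aronow, P. M., and P. Lopatto (2026). "Nearly-Minimax Variance Estimation under Rough Random Design." arXiv:2607.13170.

Bickel, P. J., and Y. Ritov (1988). "Estimating Integrated Squared Density Derivatives." *Sankhyā A* 50, 381–393.

Bonhomme, S., T. Lamadon, and E. Manresa (2019). "A Distributional Framework for Matched Employer Employee Data." *Econometrica* 87, 699–739.

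Card, D., A. R. Cardoso, and P. Kline (2016). "Bargaining, Sorting, and the Gender Wage Gap." *Quarterly Journal of Economics* 131, 633–686.

Del Prato, F., Y. Korobka, and P. Zacchia (2026). "Generalized AKM: Flexible Controls and Interactions in Wage Decompositions." arXiv:2608.09686.

Jochmans, K., and M. Weidner (2019). "Fixed-Effect Regressions on Network Data." *Econometrica* 87, 1543–1560.

Kline, P., R. Saggio, and M. Sølvsten (2020). "Leave-Out Estimation of Variance Components." *Econometrica* 88, 1859–1898.

Kong, W., and G. Valiant (2018). "Estimating Learnability in the Sublinear Data Regime." *Advances in Neural Information Processing Systems* 31.

Meyers, N. G. (1963). "An $L^p$-Estimate for the Gradient of Solutions of Second Order Elliptic Divergence Equations." *Annali della Scuola Normale Superiore di Pisa* 17, 189–206.

Newey, W. K., and J. M. Robins (2018). "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation." arXiv:1801.09138.

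Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals." *IMS Collections* 2, 335–421.

Smolyak, S. A. (1963). "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions." *Soviet Mathematics Doklady* 4, 240–243.

Wu, Y., and P. Yang (2019). "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen." *Annals of Statistics* 47, 857–883.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). "Causal Inference with High-Dimensional Discrete Covariates." arXiv:2405.00118.

Zhang, T., and N. Simon (2022). "A Sieve Stochastic Gradient Descent Estimator for Online Nonparametric Regression in Sobolev Ellipsoids." *Annals of Statistics* 50, 2848–2871.

## Appendix A. Proofs

We begin with properties of the basis and then take the results in the order stated.

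### Properties of the basis

Let $\Pi_k^\circ$ be the projection on all cellwise polynomials of coordinate degree at most $r$. The projection $\Pi_{\mathcal N}$ on $\mathcal N$ averages over firms and over the coordinates other than $z^0$. It preserves cellwise polynomials, so it commutes with $\Pi_k^\circ$. Hence $\Pi_k=(I-\Pi_{\mathcal N})\Pi_k^\circ$ and $\Pi_kF=\Pi_k^\circ F$.

Rescaling each cell to the unit cube, equivalence of norms on polynomials and Taylor's theorem give
$$\|\Pi_k\|_{\infty\to\infty}\le C,\qquad \|F-\Pi_kF\|_\infty\le Ck^{-s},\qquad \|H\|_\infty\le C\xi_k^{1/p}\|H\|_p, \tag{A1}$$
the last for $H\in\mathcal V_k$ and $p\ge2$. In particular $\|\phi_g\|_2^2\le C\xi_k$. For $\bar F\in\mathcal V_k$, applying (A1) to $\bar F-\Pi_kF$ gives
$$\|\bar F\|_\infty\le C+C\xi_k^{1/p}(\|\bar F-F\|_p+k^{-s}). \tag{A2}$$
Finally, $|\mathbb E[\Delta H\,\Delta H']|\le4\kappa\|H\|_1\|H'\|_\infty$, so
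$$\|\mathcal L\|_{\infty\to\infty}\le4\kappa. \tag{A3}$$

### Proof of Lemma 1

We have $\mathbb E[\Delta y\mid x_1,x_2]=\Delta F$, and $\mathbb E[\phi\,\Delta H]=\Pi_k\mathcal LH$ for fixed $H$. The batch is independent of $\hat F$, so
$$\mathbb E[\hat F^+\mid\hat F]=\hat F+\eta\Pi_k\mathcal L(F-\hat F). \tag{A4}$$
This gives the recursion for $\bar F$. The supremum bound follows from (A1) and (A3).

Let $\mathsf R:=\Pi_k(I-\eta\mathcal L)\Pi_k$. This operator is self-adjoint, with $\|\mathsf R\|_{2\to2}\le\varrho_\eta$ by (2), and $\|\mathsf R\|_{\infty\to\infty}\le C$. For $\eta=1/\Gamma$, the Riesz–Thorin theorem gives
$$\|\mathsf R\|_{p\to p}\le(1-\gamma/\Gamma)^{2/p}C^{1-2/p}=:\rho.$$
This is below one for $p>2$ close enough to 2. The device is that of Meyers (1963). Since
$$\bar F^+-\Pi_kF=\mathsf R(\bar F-F)+\eta\Pi_k\mathcal L(F-\Pi_kF),$$
the last claim follows from (A1) and (A3). ∎

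### Proof of Lemma 2

We decompose variances by conditioning on $\hat F$. By (A4), the conditional mean deviates from $\bar F^+$ by $\mathsf R(\hat F-\bar F)$. This contributes at most $\varrho_\eta^2v$ to $v^+$ and $\varrho_\eta^2w$ to $w^+$.

Let $\varepsilon:=\Delta y-\Delta\hat F$ for a new worker. Since $\Delta\hat F=\langle\phi,\hat F\rangle$,
$$\mathbb E[\varepsilon^2\mid x_1,x_2]\le C(1+\|\bar F\|_\infty^2+\xi_kv).$$
By (2), we also have $\mathbb E\varepsilon^2\le C(1+\|\bar F\|_2^2+w)$.

For a unit vector $H\in\mathcal V_k$, the expected conditional variance of $\langle H,\hat F^+\rangle$ is at most $\eta^2b^{-1}\mathbb E[(\Delta H)^2\varepsilon^2]$. The conditional bound on $\varepsilon^2$ and $\mathbb E(\Delta H)^2\le\Gamma$ give the first claim. The expected total conditional variance is at most
$$\eta^2b^{-1}\mathbb E[\|\phi\|_2^2\varepsilon^2]\le C\xi_kb^{-1}\mathbb E\varepsilon^2,$$
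which gives the second. ∎

### Proof of Lemma 3

Given the fits, $\hat\Theta$ has mean $\Theta(\hat F,\hat F')$. The map $\Theta$ is affine in each argument and the fits are independent, which proves the formula for the mean.

Given $\hat F'$, the gradient of $\Theta(\cdot,\hat F')$ has norm at most $C(1+\|\hat F'\|_2)$. The gradient of $\Theta(\bar F,\cdot)$ has norm at most $C$. Conditioning on $\hat F'$ therefore gives
$$\operatorname{var}\Theta(\hat F,\hat F')\le Cv(1+w')+Cv'.$$

It remains to bound the second moment of one pair's contribution. Let $Y$ be the sum of squares of the pair's four wages. Let $X$ be the sum over its four positions $x$ of $\mathbb E[\hat F(x)^2+(\mathsf C\hat F)(x)^2]$, with the expectation taken over the fit only. Define $X'$ likewise.

By independence of the fits and Assumption 2, the second moment is at most
$$C\,\mathbb E[(Y+X)(Y+X')]\le C\,\mathbb E[(1+X)(1+X')].$$
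By (A1), the functionals $H\mapsto H(x)$ and $H\mapsto(\mathsf CH)(x)$ have norm at most $C\xi_k^{1/2}$ on $\mathcal V_k$. Thus $X\le C(\|\bar F\|_\infty^2+\xi_kv)$. The density bound gives $\mathbb EX'\le C(1+w')$. Dividing by the number of pairs completes the proof. ∎

### Proof of Theorem 1

*Stage 1.* Here $\xi_k/b=1/A$. With $C$ from Lemma 2, choose $A$ so that
$$\rho_1:=\max\{\rho,\ (1-\gamma/\Gamma)^2+C/A\}<1.$$
Choose $S$ so that $\rho_1^S\le2^{-d-2s-1}$.

We use one elementary fact three times. Suppose a nonnegative quantity $u$ starts at most $C\beta_1$ and obeys $u^+\le\rho_1u+\beta_k$ in each step at resolution $k$, where $\beta_{k/2}\le2^{d+2s}\beta_k$. Its value $u_k$ after the last step at resolution $k$ satisfies
$$u_k/\beta_k\le\tfrac12u_{k/2}/\beta_{k/2}+S.$$
Hence $u\le C\beta_k$ before and after every step at resolution $k$.

Apply this first to $u=\|\bar F-F\|_p$ with $\beta_k=Ck^{-s}$, using Lemma 1. Then $\|\bar F\|_2\le C$, and (A2) gives $\|\bar F\|_\infty\le C(1+\xi_k^{1/p}k^{-s})$. Using Lemma 2, apply it next to $u=w$ with $\beta_k=C$, and to $u=v$ with $\beta_k=C\xi_k^{-1}(1+\xi_k^{2/p}k^{-2s})$.

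The final resolution has $k^d\asymp m$ and $\xi_k\asymp n$. Put
$$\omega:=n^{-1}+n^{2/p-1}m^{-2s/d}.$$
At the end of Stage 1,
$$\|\bar F-F\|_p\le Cm^{-s/d},\qquad w\le C,\qquad v+\frac{1+\|\bar F\|_\infty^2}n\le C\omega. \tag{A5}$$
If Stage 1 is empty, then $m<16AS$ and $\hat F=0$, so (A5) still holds.

If $L=0$, then $\Lambda<c_0^{-2}$ and $m^{-2s/d}\le C/n$. Equation (4), Lemma 3, and (A5) bound the mean squared error by $C(m^{-2s/d}+\omega)\le C/n$.

*Stage 2.* Suppose $L\ge1$. Since $\Lambda\le\log n$ and $c_0\le1/2$, we have $n\ge e^{4L^2}\ge8L$. Therefore $b\ge n/(16L)$, $\xi_k\le2^dne^L$, and $\xi_k/b\le CLe^L$.

Lemma 1 gives $\|\bar F-F\|_p\le Cm^{-s/d}$ throughout the stage. At its end,
$$\|\bar F-F\|_p\le Cm^{-s/d}(\rho^L+e^{-sL/d}).$$
Since $L\ge c_0\sqrt\Lambda/2$, equation (4) bounds the bias by $Cm^{-s/d}e^{-c\sqrt\Lambda}$.

By (A2), $1+\|\bar F\|_\infty^2\le Ce^Ln\omega$ throughout. Lemma 2 shows that each step multiplies $v+\omega$ and $1+w$ by at most $CLe^L$. Lemma 3 then yields
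$$\operatorname{var}\hat\theta\le(CLe^L)^{2L+2}\omega\le e^{C_1L^2}\omega,$$
where $C_1$ does not depend on $c_0$.

Because $0<\Lambda\le\log n$, we have $\omega\le2m^{-2s/d}e^{-(1-2/p)\Lambda}$. Choose $c_0$ so that $C_1c_0^2\le(1-2/p)/2$. The variance is then at most $2m^{-2s/d}e^{-(1-2/p)\Lambda/2}$, which suffices since $\Lambda\ge1$. ∎

### Proof of Theorem 2

Choose $\epsilon_0\in(0,1/4]$ so small that $\epsilon_0\Gamma\le1/2$, that $\gamma_1:=\gamma/(1-\epsilon_0)<\min\{1,\Gamma\}$, and that
$$\chi_1:=\log\frac{\sqrt\Gamma+\sqrt{\gamma_1}}{\sqrt\Gamma-\sqrt{\gamma_1}}\le\chi'.$$
Let $J_0:=\lceil4/\epsilon_0\rceil$. Constants in this proof may depend on $\epsilon_0$.

*Schedules.* Select $\lfloor\epsilon_0J/2\rfloor$ disjoint pairs of *test* firms. They form a share $\epsilon\in[\epsilon_0/2,\epsilon_0]$ of all firms. Call the others *reference* firms.

For an integer $k$ with $k^d\ge m$, a *unit* is a pair of test firms together with a cube of side $1/k$. There are $M=\epsilon Jk^d/2\ge\epsilon n/2$ units, each of measure $\epsilon/M$. A unit has parameters $(\pi,\zeta)\in[\gamma_1,\Gamma]\times\{-1,1\}$.

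Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\bar\varphi>0$ be its integral, and let $\varphi$ be its rescaling to a unit's cube. On that unit, set
$$F(j,z):=\pm\{\beta+\delta\zeta\varphi(z)\},\qquad\delta:=c_1k^{-s},$$
with opposite signs at the two firms. Set $F:=0$ at reference firms. Then $f=0$, $\psi=F$, and $F\perp\mathcal N$. Assumption 1 holds for small constants $\beta,c_1>0$.

*Workers.* Draw a worker as follows.

- With probability $\epsilon\Gamma$, draw a uniform test position $x$ and attach her to its unit. She then moves with probability $(1-\epsilon)\pi/\Gamma$. A mover's other position is a uniform reference position with the same $z^0$. Her two positions are put in random order, and $\alpha=0$. Otherwise $x_1=x_2=x$ and $\alpha=-F(x)$.
- With probability $\gamma_1(1-\epsilon)^2/2$, draw two uniform reference positions that share $z^0$ and are independent given it. Set $\alpha=0$.
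- With the remaining probability, draw one uniform reference position for both periods. Set $\alpha=0$.

Errors are independent $N(0,\sigma_e^2)$ for a small constant $\sigma_e>0$. Assumption 2 then holds, after decreasing $\beta$ and $c_1$ if needed. The marginal densities are at most $\Gamma$ at test positions and at most $1/(1-\epsilon)\le2$ at reference positions.

To verify (2), let $\nu_2$ be the law of two $\nu$-distributed positions that share $z^0$ and are independent given it. For $H\perp\mathcal N$, we have $\int(\Delta H)^2d\nu_2=2\|H\|_2^2$. Pairs of two test positions contribute at most $2\epsilon\|H\|_2^2$ to this integral, because the cross term in the expanded square is nonpositive.

Relative to $\nu_2$, moves have density $\pi/2$ on mixed pairs, $\gamma_1/2$ on reference pairs, and zero on test pairs. Hence
$$\gamma_1(1-\epsilon)\|H\|_2^2\le\mathbb E(\Delta H)^2\le\Gamma\|H\|_2^2,$$
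and Assumption 3 holds.

Pairing the firms gives $\mathbb E\alpha=\mathbb E\psi(x_1)=0$. Integrating over test positions,
$$\sigma_\psi^2=\int F^2\Big\{\Gamma-\frac{(1-\epsilon)\pi}2\Big\}d\nu,\qquad \sigma_\alpha^2=-\sigma_{\alpha\psi}=\int F^2\{\Gamma-(1-\epsilon)\pi\}d\nu. \tag{A6}$$

*The parametric term.* Let $\mathsf h^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. This distance is jointly convex and subadditive over products. A shift of size $2\delta$ in $N(0,\sigma_e^2)$ gives $\mathsf h^2\le\delta^2/\sigma_e^2$.

If two laws $P_\pm$ have $\mathsf h\le1/2$, their total variation distance is at most $1/2$. Integrating against $\min\{dP_+,dP_-\}$ then gives, for any numbers $\theta_\pm$ and any estimator,
$$\mathbb E_+(\hat\theta-\theta_+)^2+\mathbb E_-(\hat\theta-\theta_-)^2\ge(\theta_+-\theta_-)^2/4. \tag{A7}$$
Temporarily take $\delta=0$ and $\pi\equiv\gamma_1$, and compare $\beta$ with $\beta(1-cn^{-1/2})$. For small $c$, the two samples have $\mathsf h\le1/2$. By (A6), each component changes by at least a constant times $n^{-1/2}$. Thus
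$$\mathcal R\ge cn^{-1/2}. \tag{A8}$$

*Two priors.* Fix an integer $L\ge1$, and let $T_L$ be the Chebyshev polynomial of degree $L$. The polynomial
$$\tilde T(\pi):=T_L\Big(\frac{\Gamma+\gamma_1-2\pi}{\Gamma-\gamma_1}\Big)$$
equals $(-1)^i$ at points $\gamma_1=\pi_0<\dots<\pi_L=\Gamma$, and $\tilde T(0)=\cosh(L\chi_1)$.

Let $\lambda_i:=\prod_{i'\ne i}\pi_{i'}/(\pi_{i'}-\pi_i)$ be the Lagrange weights for evaluation at zero. The sign of $\lambda_i$ is $(-1)^i$, so $\sum_i|\lambda_i|=\tilde T(0)$. Let $(\pi,\zeta)$ equal $(\pi_i,(-1)^i)$ with probability $|\lambda_i|/\tilde T(0)$. For every polynomial $P$ of degree at most $L$,
$$\mathbb E[\zeta P(\pi)]=P(0)/\cosh(L\chi_1). \tag{A9}$$

Under the prior $+$, units receive independent copies of $(\pi,\zeta)$. Under the prior $-$, they receive independent copies of $(\pi,-\zeta)$.

By (A6), $\theta$ is an average of $M$ independent bounded terms, so its variance under each prior is at most $C/n$. Only the cross term $2\beta\delta\zeta\varphi$ in $F^2$ changes between the priors. By (A9), the prior means $\theta_\pm$ of any of the three components satisfy
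$$|\theta_+-\theta_-|=\frac{4\epsilon\beta\bar\varphi\Gamma\delta}{\cosh(L\chi_1)}\ge ck^{-s}e^{-L\chi_1}. \tag{A10}$$

*Distance between the mixtures.* Let the sample size be Poisson with mean $2n$. The number $N$ of workers attached to a unit is then Poisson with mean
$$\bar N:=2n\epsilon\Gamma/M=4\Gamma m/k^d,$$
whatever the unit's parameters. Under either prior, data from different units are independent. Unattached workers are independent of these data, and their law involves no unit parameters.

Consider a unit with $N$ workers, of whom $N_1$ move. Put $c_2:=(1-\epsilon)/\Gamma$. Given $N$ and the parameters, its likelihood has the form
$$(c_2\pi)^{N_1}(1-c_2\pi)^{N-N_1}(G_0+\zeta G_1),$$
where $G_0,G_1$ depend only on the data. Stayers' wages are pure noise, so $G_1=0$ if $N_1=0$. If $1\le N_1\le N\le L$, the prior mean of the coefficient of $G_1$ vanishes by (A9). The two mixtures therefore coincide given $N\le L$.

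Given $N>L$, couple $(\pi,\zeta)$ with $(\pi,-\zeta)$. Convexity and subadditivity give $\mathsf h^2\le N\delta^2/\sigma_e^2$. Moreover,
$$\mathbb E[N\mathbf 1\{N>L\}]=\bar N\Pr(N\ge L)\le\bar N^{L+1}.$$
Since $M\bar N\le n$, the full mixtures satisfy
$$\mathsf h^2\le n\delta^2\bar N^L/\sigma_e^2.$$

*Choice of scale.* Set
$$a:=1+\sqrt{d\chi_1\Lambda/s},\qquad L:=\max\{1,\lceil\Lambda/a\rceil\},\qquad k:=\big\lceil\{(1+4\Gamma)me^a\}^{1/d}\big\rceil.$$
Then $\bar N^L\le e^{-\Lambda}$ and $n\delta^2\le c_1^2e^\Lambda$. Taking $c_1\le\sigma_e/2$ ensures $\mathsf h\le1/2$. By (A10),
$$|\theta_+-\theta_-|\ge cm^{-s/d}\exp\Big(-2\sqrt{s\chi_1\Lambda/d}\Big).$$

Apply any $n$-worker estimator to the first $n$ workers of the Poisson sample, returning zero if there are too few. This adds at most $C/n$ to its mean squared error, since $|\theta|\le C$. The bound on the prior variances and (A7) give
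$$\mathcal R^2+C/n\ge(\theta_+-\theta_-)^2/16.$$
By (A8), the left side is at most $C\mathcal R^2$. Combining this with (A8) and $\chi_1\le\chi'$ proves the theorem. ∎

### Proof of Corollary 1

If $\Lambda=0$, then $m^{-s/d}\le n^{-1/2}$. If $\Lambda>0$, then $\sqrt n\,m^{-s/d}e^{-c\sqrt\Lambda}=e^{\Lambda/2-c\sqrt\Lambda}$. By Theorems 1 and 2, $\sqrt n\,\mathcal R$ is therefore bounded exactly when $\Lambda$ is bounded. This is the condition in (i). Part (ii) follows because $\sqrt\Lambda=o(\log n)$. ∎

### Proof of Theorem 3

Here $J\to\infty$ and $\Lambda\sim\log n$. The lower bound follows from Theorem 2 by letting $\chi'\downarrow\chi$.

For the upper bound, fix an integer $Q\ge2$, on which constants may depend. Define $a>0$ and $L$ by
$$\frac s{2d\chi}Q(Q+1)a^2=\Big(1-\frac1Q\Big)\log n,\qquad L:=\Big\lceil\frac{sa}{d\chi}\Big\rceil.$$
The polynomial
$$P_L(\lambda):=T_L\Big(\frac{\Gamma+\gamma-2\lambda}{\Gamma-\gamma}\Big)\Big/\cosh(L\chi)$$
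has $P_L(0)=1$. Its roots lie in $[\gamma,\Gamma]$, where $|P_L|\le2e^{-L\chi}\le2e^{-sa/d}$.

Keep Stage 1, and replace Stage 2 by $Q$ blocks of $L$ steps with batch size $\lfloor n/(8QL)\rfloor$. Block $i$ uses the smallest resolution $k_i$ with $k_i^d\ge me^{ia}$. Its step sizes are the reciprocals of the roots of $P_L$.

Let $\hat F_i$ be the fit after block $i$, and $\hat F_0$ the fit after Stage 1. Combine two independent runs in the manner of Smolyak (1963):
$$\hat\theta:=\sum_{i=0}^Q\hat\Theta(\hat F_i,\hat F'_{Q-i})-\sum_{i=0}^{Q-1}\hat\Theta(\hat F_i,\hat F'_{Q-1-i}).$$

*Bias.* Let $F_i^*$ minimize $\mathbb E(\Delta F-\Delta H)^2$ over $H\in\mathcal V_{k_i}$. Then $\Pi_{k_i}\mathcal L(F-F_i^*)=0$. By (2) and (A1), $\|F-F_i^*\|_2\le Ck_i^{-s}$. Lemma 1 gives
$$\bar F_i-F_i^*=P_L(\Pi_{k_i}\mathcal L\Pi_{k_i})(\bar F_{i-1}-F_i^*).$$
On $\mathcal V_{k_i}$, the operator $\Pi_{k_i}\mathcal L\Pi_{k_i}$ has spectrum in $[\gamma,\Gamma]$. Writing $D_i:=\bar F_i-F$, we obtain
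$$\|D_i\|_2\le2e^{-sa/d}\|D_{i-1}\|_2+Ck_i^{-s}.$$
Starting from (A5), induction gives $\|D_i\|_2\le Cm^{-s/d}e^{-isa/d}$.

In the expansion (4) of $\mathbb E\hat\theta$, the constant and linear terms telescope to $\theta+\ell(D_Q)+\ell'(D_Q)$. Every bilinear term has indices summing to at least $Q-1$. Hence
$$|\mathbb E\hat\theta-\theta|\le Cm^{-s/d}e^{-(Q-1)sa/d}. \tag{A11}$$

*Variance.* A run has $O(\log m+\sqrt{\log n})=o(\log n)$ steps. By Lemma 1, $\|\bar F\|_\infty\le n^{o(1)}$ throughout. Every step also has $n/b\le n^{o(1)}$ and $\xi_k/b\le n^{o(1)}$.

By Lemma 2, a step multiplies $1+w+nv$ by at most $C(1+\xi_k/b)$ and adds at most $n^{o(1)}$. The multiplier is bounded in Stage 1 and is at most $CLe^{ia}$ in block $i$. Since $(CL)^{QL}=n^{o(1)}$, after block $i$ we have
$$1+w+nv\le n^{o(1)}\exp\{La\,i(i+1)/2\}.$$
If $i+i'\le Q$, then $i(i+1)+i'(i'+1)\le Q(Q+1)$. Lemma 3 therefore bounds the variance of each of the $2Q+1$ terms of $\hat\theta$ by
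$$n^{-1+o(1)}\exp\{La\,Q(Q+1)/2\}=n^{-1/Q+o(1)}.$$
This is negligible against the square of the right side of (A11), which is $n^{-o(1)}$.

Finally,
$$\frac{(Q-1)sa}d=\frac{(Q-1)\sqrt{1-1/Q}}{\sqrt{Q(Q+1)}}\sqrt{\frac{2s\chi}d\log n}.$$
The first factor tends to one as $Q\to\infty$. Since $Q$ was arbitrary, the upper bound follows. ∎

### Proof of Proposition 1

The operator $\mathcal L$ is now known and is invertible on $\mathcal N^\perp$. For $H\perp\mathcal N$, let $Z(H)$ be the average of $\Delta y\cdot\Delta(\mathcal L^{-1}H)$ over $\lfloor n/4\rfloor$ unreserved workers. It is linear in $H$, has mean $\langle H,F\rangle$, and has variance at most $C\|H\|_2^2/n$. Let $Z'$ be a copy computed from other unreserved workers, and let $(h_i)$ be an orthonormal basis of $\mathcal V_k$.

The fit $\hat F:=\sum_iZ(h_i)h_i$ has $\bar F=\Pi_kF$, $v\le C/n$, and $w\le C\xi_k/n$. Define $\hat F'$ likewise. By (4), (A1), and Lemma 3, $\hat\Theta(\hat F,\hat F')$ has mean squared error at most
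$$C\{k^{-2s}+(1+k^d/m)^2/n\}.$$
Taking $k\asymp(nm^2)^{1/(2s+2d)}$ proves the first claim.

The second uses the classical bias–variance trade-off for quadratic functionals (Bickel and Ritov 1988). Write $\sigma_\psi^2=\langle F,\mathsf AF\rangle$, where $\mathsf A$ is the operator of the bilinear form $\Theta$ in the first row of the table. It is known and self-adjoint, has norm at most $\kappa$, and has range in $\mathcal N^\perp$.

The estimator $Z'((2I-\Pi_k)\mathsf A\hat F)$ has mean
$$\sigma_\psi^2-\langle F-\Pi_kF,\mathsf A(F-\Pi_kF)\rangle,$$
so its bias is at most $Ck^{-2s}$. Conditioning on $\hat F$ bounds its variance by
$$Cn^{-1}\mathbb E\|\hat F\|_2^2+Cv\le C\{n^{-1}+k^d/(nm)\}.$$
Take $k\asymp(nm)^{1/(4s+d)}$. ∎
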